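# Gumbel Seeds Replace Bellman Completeness in Offline Multi-Turn LLM Routing with Deterministic Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A router trained on logged conversations sees one response per model call, so errors in its value estimates are confounded with the randomness of generation. Offline reinforcement learning usually handles this double-sampling problem by assuming Bellman completeness. We show that the assumption can be dropped when responses are decoded by Gumbel-max sampling and the log keeps the seeds. Suppose that environment feedback is deterministic, and that a finite critic class $\mathcal F$ contains the value of each router in a finite class $\Pi$ on all response prefixes. Then
$$O\Big(\frac{V}{k+1}\cdot\frac{H^3L\,C^2\log(|\Pi||\mathcal F|/\delta)}{\varepsilon^4}\Big)$$
episodes suffice, with probability $1-\delta$, to come within $\varepsilon$ of every router in $\Pi$ that the log covers with coefficient $C$. Here $V$ is the vocabulary size, $k$ the number of logged top probabilities, $H$ the number of turns and $L$ the response length. When $V/(k+1)$ exceeds $C/\varepsilon^2$ by a polylogarithmic factor, the dependence on $V/(k+1)$, $C$, $\varepsilon$ and the class size is minimax optimal up to logarithms. In that regime, for $k=0$, no exact token sampler improves on this dependence. Inverse-CDF sampling generates identically distributed text, yet it can require exponentially many episodes in $H$, even with its seeds.

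## 1 Introduction

A multi-turn router picks a language model before each call and learns only later whether the task succeeded. Rollouts are expensive, so one would like to train it from existing logs. Yan et al. (2026) propose to use information that arrives after the call. Their method, RIVET, trains the deployed pre-call value head together with a second head that reads the logged response. They show that this reduces the asymptotic estimation error caused by response randomness.

Their main theorem has two restrictions. **The response branch is assumed to be centered**: its contribution has mean zero under a response distribution that the learner does not know. **The regression target is held fixed**, so the result does not cover bootstrapping or the quality of the learned router. Behind both lies the double-sampling problem (Baird, 1995). The squared temporal-difference error mixes Bellman error with response variance, and separating them ordinarily takes a second response to the same call. In general, a correct value class and good coverage do not permit efficient offline learning (Foster et al., 2022; Jia et al., 2024).

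We show that one further piece of training-only information removes this obstacle: **the seed of the token sampler**. Inference engines such as vLLM decode by the Gumbel-max trick, and their noise can be regenerated from a seed (Karvonen et al., 2025). The seed is independent of the model. Given the sampled token, however, it carries information about the probabilities of the tokens that were not sampled. A critic that reads the response token by token can use this information to center itself, with no extra model call.

Our contributions are as follows.

1. **Offline routing without completeness.** With Gumbel seeds, deterministic feedback and critics that are realizable on response prefixes, polynomially many episodes suffice to compete with every covered candidate router (Theorem 4.2). The guarantee includes bootstrapping and needs no knowledge of the logging policy.
2. **The minimax rate, and optimality among samplers.** For large vocabularies, the rate is optimal up to logarithms in the vocabulary size, number of logged probabilities, coverage, accuracy and class size. Without logged probabilities, the lower bound holds for every exact token sampler (Theorem 5.1).
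3. **Each ingredient is needed.** The worst-case sample size becomes exponential in the horizon with inverse-CDF seeds, with critics that are correct only on empty and complete responses, or with unrestricted random feedback (Theorem 5.2).

## 2 Related Work

**LLM routing and privileged supervision.** Single-turn routers learn which model suits a query (Ong et al., 2025), while multi-turn routers account for later consequences (Zhang et al., 2026; Yan et al., 2026). We follow Yan et al. in keeping deployment pre-call and using post-call information only in training. Pan and Schölkopf (2024) also subtract a centered "luck" term in off-policy learning, and they enforce the centering with a learned transition model.

**Offline RL without completeness.** Standard guarantees require the value class to be closed under Bellman backups (Chen and Jiang, 2019; Xie et al., 2021). Foster et al. (2022) show that realizability and coverage alone are insufficient, and Jia et al. (2024) extend this to policy evaluation from full trajectories. Known remedies require stronger coverage (Xie and Jiang, 2021), a class of density ratios (Zhan et al., 2022; van der Laan and Kallus, 2026), or resets (Mhammedi et al., 2024). We use none of these. Our selection rule is the Bellman-consistent pessimism of Xie et al. (2021) with a new loss. Our lower bounds use the idea of Foster et al. that states visited only by the logger can mask the relevant ones.

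**Sampler noise.** The law of Gumbel noise given the sampled token is classical (Maddison et al., 2014). For $k=0$, the unbiasedness of estimator (1) below is a special case of an integration-by-parts formula for perturbed maximizers (Abernethy et al., 2016, Lemma 1.5; Berthet et al., 2020), and we claim no novelty for it. Gumbel noise has been used for counterfactual rollouts (Oberst and Sontag, 2019; Surio et al., 2026), to correct sampler drift (Fanucci and El Hassani, 2026), and to verify inference (Karvonen et al., 2025). These uses run a model against the noise. We ask what the noise is worth to a learner that cannot run any model.

## 3 Problem Formulation

**Episodes.** An episode starts from a random task $s_1$ and has at most $H$ turns. The state $s_t$ consists of the task and the transcript so far, and need not name the models used earlier. A router $\pi$ picks a model $m_t$ from a finite pool, and we refer to $x_t=(s_t,m_t)$ as a *call*.

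The response $o=(v_1,v_2,\dots)$ has at most $L$ tokens from $[V]$ and ends by a known rule. Token $v_i$ has an unknown law $p_i=p(\cdot\mid x,v_{<i})$. Given $(x,o)$, the environment draws a reward $r$ and the next state $s'$. Rewards may include call costs and satisfy $\sum_t|r_t|\le1$. Feedback is *deterministic* if $(r,s')$ is a function of $(x,o)$, as with deterministic tools and graders. Let $J(\pi)=\mathbb E_\pi\sum_t r_t$.

**Critics.** Let $Q^\pi(x,w)$ be the expected reward from the current turn onward, given the call $x$ and the response prefix $w$, when $\pi$ routes the later turns. A *critic* is a function $f(x,w)\in[-1,1]$. Write $f(x)=f(x,\emptyset)$ and $f(s,\pi)=\sum_m\pi(m\mid s)f((s,m))$, with $f(s,\pi)=0$ at terminal states.

The empty prefix gives RIVET's deployed head, and the complete response gives its training-only head. A class $\mathcal F$ *realizes* $Q^\pi$ if some $f\in\mathcal F$ equals $Q^\pi$ at every pair $(x,w)$ that any router can reach.

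**Samplers and logs.** An *exact sampler* is a fixed measurable map $\mathsf S(p,\xi)$, together with a law for the seed $\xi$, such that $\mathsf S(p,\xi)\sim p$ for every $p$. Each token uses a fresh independent seed. There are two standard examples.

- **Gumbel-max:** $\xi=(E_u)_{u\in[V]}$ consists of independent $\mathrm{Exp}(1)$ variables, and the output is $\arg\min_u E_u/p_u$. This is the same as adding the Gumbel noise $-\log E_u$ to the logits and taking the largest.
- **Inverse-CDF:** $\xi$ is uniform on $[0,1]$, and the output is the first $v$ with $p_1+\dots+p_v\ge\xi$.

The log contains $n$ independent episodes from a policy $\mu$ that may depend on the history but does not read seeds. A *seeded* log also records every $\xi$. For $1\le k<V$, a log *with $k$ probabilities* lists at each position the $k$ most probable tokens (ties broken by index) and the sampled token, each with its probability. For $k=0$ it lists none. Throughout,
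$$\kappa=\frac{V}{k+1}.$$

**Coverage and feedback noise.** Let $d^\pi(x)$ be the probability that an episode of $\pi$ contains the call $x$. Define
$$C_\pi=\sup_x\frac{d^\pi(x)}{d^\mu(x)},\qquad \sigma_\pi^2=\mathbb E_\mu\sum_t\operatorname{Var}\big(r_t+Q^\pi(s_{t+1},\pi)\mid x_t,o_t\big).$$
Deterministic feedback gives $\sigma_\pi=0$, however random the responses are.

## 4 Method: Seed-Centered Value Learning

In this section tokens are drawn by Gumbel-max, and the log is seeded with $k$ probabilities.

### 4.1 Estimating the next-token law from the seed

Let $v$ be the sampled token. For $k=0$, set
$$\hat p_u=E_u-\mathbf 1\{u\ne v\}.\tag{1}$$
For $k\ge1$, the log determines $\tau=E_v/p_v$. Put $b=\tau/(k+1)$ and
$$\hat p_u=\begin{cases}p_u&\text{if $u$ is listed,}\\ \min\{E_u,b\}-\mathbf 1\{E_u<b\}&\text{otherwise.}\end{cases}\tag{2}$$
In both cases $\mathbb E[\hat p\mid v]=p$ (Lemma A.1). Because this holds conditionally on $v$, the vector $\hat p$ can play the role of a second sample.

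### 4.2 Off-policy learning with the seeded loss

Fix a critic $f$, a router $\pi$ and a logged turn $(x,o,r,s')$. Write
$$Y=r+f(s',\pi),\qquad f_i=f(x,v_{1:i}),\qquad a_i=\big(f(x,v_{<i}u)\big)_{u\in[V]}.$$
The *seeded loss* of the turn is
$$\ell(f,\pi)=(Y-f_0)^2-\sum_{i=1}^{|o|}\big(f_i-\langle\hat p_i,a_i\rangle\big)\,(2Y-f_{i-1}-f_i).\tag{3}$$
Let $\widehat{\mathcal L}(f,\pi)$ be the sum of (3) over all logged turns, divided by $n$.

For finite classes $\Pi$ and $\mathcal F$, put $\iota=\log(6|\Pi||\mathcal F|/\delta)$ and $\beta=c_0\sqrt{\kappa HL\iota/n}$, where $c_0$ is a sufficiently large universal constant.

**Pessimistic rule.** Given a bound $\sigma$ on the feedback noise, let
$$\mathcal F_\pi=\{f\in\mathcal F:\widehat{\mathcal L}(f,\pi)\le2\sigma^2+\beta\}.$$
Score $\pi$ by the smallest empirical mean of $f(s_1,\pi)$ over $f\in\mathcal F_\pi$, or by $-\infty$ if this set is empty. Output a router $\hat\pi\in\Pi$ of highest score.

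**Greedy rule.** Let $\pi_f$ choose $\arg\max_m f((s,m))$, and take $\Pi=\{\pi_f:f\in\mathcal F\}$. Output $\hat\pi=\pi_{\hat f}$, where $\hat f$ minimizes $\widehat{\mathcal L}(f,\pi_f)$.

Under either rule, seeds and prefix values are used only in training.

### 4.3 Why the seeds help

**Exact centering.** Define
$$\Delta_i=f_i-\langle p_i,a_i\rangle,\qquad h=\sum_i\Delta_i.$$
The response branch $h$ satisfies $\mathbb E[h\mid x]=0$ for every critic, but the learner cannot compute it. Let $e(x)=\mathbb E[Y\mid x]-f(x)$ be the Bellman error of the pre-call head.

**Proposition 4.1 (The seeded loss is the centered loss).** *For every $f$, $\pi$ and $x$,*
$$\Lambda(x):=\mathbb E[\ell(f,\pi)\mid x]=\mathbb E\big[(Y-f(x)-h)^2\mid x\big]\ \ge\ e(x)^2.$$
*If $f$ realizes $Q^\pi$, then $\Lambda(x)=\mathbb E[\operatorname{Var}(Y\mid x,o)\mid x]$ at every reachable $x$.*

**Interpretation.** In expectation, (3) is the loss of a response-informed head with an exactly centered branch. It dominates the squared Bellman error of every critic, and it charges the true critic nothing for response randomness. The target $Y$ may therefore vary with the critic being fitted.

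**Theorem 4.2 (Learning without completeness).** *For Gumbel-max seeded logs there is a universal $c$ such that each statement holds with probability at least $1-\delta$.*

*(a) Suppose that $\mathcal F$ realizes $Q^\pi$ and $\sigma_\pi\le\sigma$ for every $\pi\in\Pi$. Then the pessimistic rule satisfies, for all $\pi\in\Pi$,*
$$J(\pi)-J(\hat\pi)\le c\sqrt{HC_\pi}\,\Big[\sigma+\Big(\frac{\kappa HL\iota}{n}\Big)^{1/4}\Big].\tag{4}$$

*(b) Let $\pi^\star$ be optimal from every state. Suppose that $\mathcal F$ realizes $Q^{\pi^\star}$ and that every router has $C_\pi\le C$. Then the greedy rule satisfies (4) with $\pi=\pi^\star$, $\sigma=\sigma_{\pi^\star}$, and $C$ in place of $C_\pi$.*

**Interpretation.** With deterministic feedback, $O(\kappa H^3LC^2\iota/\varepsilon^4)$ episodes give error $\varepsilon$. Nothing is assumed about the language models or about the incorrect critics in $\mathcal F$. Response randomness contributes only statistical error, and only feedback randomness leaves an error floor.

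## 5 Optimality

### 5.1 Setup

Call an instance *$(C,d)$-regular* if the following hold.

- There are two models, responses have one token, and feedback is deterministic.
- The logger chooses models uniformly and independently at every turn.
- The given classes satisfy $|\Pi|,|\mathcal F|\le2^d$, and $\Pi$ contains an optimal router.
- For every $\pi\in\Pi$, the class $\mathcal F$ realizes $Q^\pi$ and $C_\pi\le C$.

The learner knows the sampler and the logger, and may output any router. Its regret is $\max_\pi J(\pi)-J(\hat\pi)$.

### 5.2 The minimax rate

**Theorem 5.1 (Matching lower bound).** *There is a universal $c$ with the following property. Let $C\ge128$, $d\ge1$ and $\varepsilon\le1/256$, and assume*
$$\kappa\ge C\varepsilon^{-2}\log^c(3\kappa),\qquad H\ge c\log^3(C)\log(\kappa d).$$
*Suppose that the log is seeded and that either*

*(a) the sampler is Gumbel-max, with any $k$ satisfying the condition above, or*

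*(b) the sampler is any exact sampler, and $k=0$.*

*If $1\le n\le\kappa C^2d/\big(\varepsilon^4\log^c(3\kappa)\big)$, then every learner has expected regret greater than $\varepsilon$ on some $(C,d)$-regular instance.*

**Interpretation.** The hard instances have $L=1$ and polylogarithmic horizon. For that horizon and this range of $\kappa$, Theorems 4.2(a) and 5.1 give the minimax sample complexity of Gumbel-seeded logs:
$$\widetilde\Theta\Big(\frac{V}{k+1}\cdot\frac{C^2d}{\varepsilon^4}\Big).$$
By part (b), redesigning the sampler so that its output encodes information about the unsampled tokens cannot improve the rate at $k=0$ beyond logarithmic factors.

### 5.3 Which ingredients are needed?

**Theorem 5.2 (Exponential separations).** *Let $V\ge71$ and $1\le n\le e^{H/300}/120$. In each setting below, every learner has expected regret greater than $1/256$ on some instance that is otherwise $(128,1)$-regular.*

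*(i) The log has inverse-CDF seeds or no seeds, and $k+1\le V/71$.*

*(ii) The log has Gumbel seeds and all next-token probabilities along the logged responses. Responses have up to two tokens, and realizability holds only on empty and complete responses.*

*(iii) The log has Gumbel seeds and all next-token probabilities along the logged responses, but feedback is random.*

**Interpretation.** Take $V=71(k+1)$ in part (i) and decode the same models by Gumbel-max. The text, rewards and listed probabilities keep exactly the same law. Yet the sample size for constant accuracy falls from $e^{\Omega(H)}$ to $O(H^3)$. Part (ii) shows that correctness of the two heads used by RIVET is insufficient in the worst case. Table 1 collects the results.

**Table 1.** Worst-case number of episodes. The first two rows assume the range of $\kappa$ in Theorem 5.1, polylogarithmic $H$ and $L=1$. The others use the settings of Theorem 5.2.

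| Seeds | Probabilities | Critic correct on | Feedback | Episodes |
|---|---|---|---|---|
| Gumbel-max | top $k$ | all prefixes | deterministic | $\widetilde\Theta(\kappa C^2d/\varepsilon^4)$ |
| any exact sampler | none | all prefixes | deterministic | $\widetilde\Omega(VC^2d/\varepsilon^4)$ |
| inverse-CDF or none | top $k$ | all prefixes | deterministic | $e^{\Omega(H)}$ |
| Gumbel-max | all | empty and complete responses | deterministic | $e^{\Omega(H)}$ |
| Gumbel-max | all | all prefixes | random | $e^{\Omega(H)}$ |

## 6 Conclusion

A response-informed critic can be centered from the log alone, provided that it reads prefixes and the log keeps Gumbel seeds. With deterministic feedback, realizability and coverage then suffice for offline routing.

The results are statistical, and we make no claim of computational efficiency or empirical gain. They treat pseudorandom noise as ideal, and they require listed probabilities to be those of the law actually sampled. The factor $V/(k+1)$ is large for real vocabularies, although it is unavoidable in the regime of Theorem 5.1. The optimal dependence on $H$ and $L$ remains open, as does the rate for smaller $\kappa$.

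## A Upper Bound: Proofs

We write $\lesssim$ for inequality up to a universal constant.

### A.1 The seed estimator

**Lemma A.1.** *Let $v$ be a Gumbel-max sample from $p$.*

*(i) Given $v$, the variables $\tau=E_v/p_v$ and $Z_u=E_u-p_u\tau$ for $u\neq v$ are independent $\mathrm{Exp}(1)$.*

*(ii) For $a\in[-1,1]^V$, let $\zeta=\langle\hat p-p,a\rangle$. Then $\mathbb E[\zeta\mid v]=0$, and $\mathbb E[e^{t\zeta}\mid v]\le e^{3\kappa t^2}$ for $|t|\le1/(4\sqrt\kappa)$.*

*Proof.* (i) On the event that $v$ is sampled, change variables from $E$ to $(\tau,Z)$. The event becomes the positive orthant, the Jacobian is $p_v$, and the density becomes $p_ve^{-\tau}\prod_{u\ne v}e^{-Z_u}$.

(ii) The exponential bound for both signs of $t$ implies the zero mean, so it suffices to prove the bound. We use $\mathbb Ee^{s(Z-1)}\le e^{s^2}$ for $Z\sim\mathrm{Exp}(1)$ and $|s|\le1/2$.

For $k=0$,
$$\zeta=\langle p,a\rangle(\tau-1)+\sum_{u\ne v}a_u(Z_u-1),$$
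which gives the bound $e^{Vt^2}$.

For $k\ge1$, an unlisted token has $p_u\le1/(k+1)$, so $y_u=b-p_u\tau$ lies in $[0,b]$. Then $\hat p_u=p_u\tau+W_u$, where $W_u=\min\{Z_u,y_u\}-\mathbf 1\{Z_u<y_u\}$. For $|s|\le1/2$, direct integration gives
$$\mathbb E[e^{sW_u}\mid v,\tau]=1+\frac{1-e^{-(1-s)y_u}}{1-s}\,(e^{-s}-1+s)\le e^{bs^2}.$$
Let $q=\sum_{u\text{ unlisted}}p_ua_u\in[-1,1]$. Since $Vb=\kappa\tau$,
$$\mathbb E[e^{t\zeta}\mid v,\tau]\le\exp\big(\kappa t^2+(tq+\kappa t^2)(\tau-1)\big).$$
We have $|tq+\kappa t^2|\le\frac54\sqrt\kappa\,|t|\le\frac12$. Averaging over $\tau$ gives at most $\exp\big((1+\frac{25}{16})\kappa t^2\big)$. ∎

### A.2 Proof of Proposition 4.1

A seed affects the episode only through its own token. Given the log without its seeds, the seeds are therefore independent, and each has its law conditioned on its own token. Put $w_i=2Y-f_{i-1}-f_i$ and $\zeta_i=\langle\hat p_i-p_i,a_i\rangle$. Then
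$$\ell=\bar\ell+\sum_iw_i\zeta_i,\qquad\bar\ell=(Y-f_0)^2-\sum_i\Delta_iw_i.\tag{5}$$
The quantities $\bar\ell,w_i,p_i,a_i$ are functions of the seedless log. Lemma A.1 thus gives $\mathbb E[\ell\mid x]=\mathbb E[\bar\ell\mid x]$.

Set $\Delta_i=0$ after the response ends. The $\Delta_i$ are martingale differences, so $\mathbb E[h^2\mid x]=\mathbb E[\sum_i\Delta_i^2\mid x]$. Since $f_i=\langle p_i,a_i\rangle+\Delta_i$,
$$\sum_i\Delta_iw_i=2Yh-\sum_i\Delta_i\big(f_{i-1}+\langle p_i,a_i\rangle\big)-\sum_i\Delta_i^2.\tag{6}$$
The middle sum has predictable coefficients and hence mean zero. Using $\mathbb E[f_0h\mid x]=0$,
$$\Lambda(x)=\mathbb E\big[(Y-f_0)^2-2Yh+h^2\mid x\big]=\mathbb E\big[(Y-f_0-h)^2\mid x\big].$$
Jensen's inequality gives $\Lambda(x)\ge e(x)^2$.

If $f$ realizes $Q^\pi$, then $\langle p_i,a_i\rangle=f_{i-1}$. Hence $f_0+h=f(x,o)=\mathbb E[Y\mid x,o]$, which proves the last claim. ∎

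### A.3 Proof of Theorem 4.2

We may assume $n\ge\kappa HL\iota$, since otherwise (4) is trivial. Let $\mathcal L(f,\pi)=\sum_xd^\mu(x)\Lambda(x)$, and fix a pair $(f,\pi)$.

*Seed noise.* Condition on the seedless log. The sum of all terms $w_i\zeta_i$ in (5) has at most $nHL$ independent summands, and $|w_i|\le6$. By Lemma A.1, its log moment generating function is at most $108\kappa nHLt^2$ for $|t|\le1/(24\sqrt\kappa)$. Take $t=\pm\frac1{24}\sqrt{\iota/(\kappa nHL)}$. With probability at least $1-2e^{-\iota}$, the sum is at most $48\sqrt{\kappa nHL\iota}$ in absolute value.

*Transcript noise.* We have $|Y|\le2$ and $|\Delta_i|\le2$, so $|\bar\ell|\le21L$. Given $x$, the three terms in (6) have second moments at most $16$, $4$ and $4L$ times $\mathbb E[h^2\mid x]$, respectively. Proposition 4.1 gives $\mathbb E[h^2\mid x]\le18+2\Lambda(x)$. Therefore
$$\mathbb E[\bar\ell^2\mid x]\lesssim L(1+\Lambda(x)).$$
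Let $X=\sum_t\bar\ell_t$ be the total over one episode. The terms $\bar\ell_t-\Lambda(x_t)$ are martingale differences, and $0\le\sum_t\Lambda(x_t)\le21HL$. Hence
$$\mathbb EX^2\le2\,\mathbb E\sum_t\bar\ell_t^2+2\,\mathbb E\Big(\sum_t\Lambda(x_t)\Big)^2\lesssim HL(1+\mathcal L).$$
Also $|X|\le21HL$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$, the empirical mean of $X$ differs from $\mathcal L$ by at most
$$O\Big(\sqrt{HL(1+\mathcal L)\iota/n}+HL\iota/n\Big)\le\mathcal L/2+O\big(\sqrt{HL\iota/n}\big).$$

*Uniform bounds.* Add Hoeffding's inequality for $f(s_1,\pi)$ and take a union bound. With probability at least $1-\delta$, every pair $(f,\pi)$ satisfies
$$|\widehat{\mathcal L}-\mathcal L|\le\mathcal L/2+\beta,\tag{7}$$
and the empirical mean of $f(s_1,\pi)$ is within $\sqrt{2\iota/n}$ of its expectation. For any router $\pi'$, Cauchy–Schwarz and Proposition 4.1 give
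$$\sum_xd^{\pi'}(x)|e(x)|\le\sqrt{HC_{\pi'}\,\mathcal L(f,\pi)}.\tag{8}$$

*Part (a).* The critic realizing $Q^\pi$ has $\mathcal L=\sigma_\pi^2\le\sigma^2$, so it belongs to $\mathcal F_\pi$ by (7). Every router's score is therefore at most $J(\pi)+\sqrt{2\iota/n}$.

Conversely, each $f\in\mathcal F_\pi$ has $\mathcal L\le4(\sigma^2+\beta)$. Telescoping gives $J(\pi)-\mathbb Ef(s_1,\pi)=\sum_xd^\pi(x)e(x)$. By (8), the score of $\pi$ is at least
$$J(\pi)-2\sqrt{HC_\pi(\sigma^2+\beta)}-\sqrt{2\iota/n}.$$
Comparing the scores of $\hat\pi$ and $\pi$ proves (4).

*Part (b).* Let $f^\star$ realize $Q^{\pi^\star}$. Its greedy router is optimal at every reachable state, so $\mathcal L(f^\star,\pi_{f^\star})=\sigma^2$. By (7), $\mathcal L(\hat f,\hat\pi)\le3\sigma^2+4\beta$.

Let $e$ be the Bellman error of $(\hat f,\hat\pi)$. Since $\hat f(x_t)\le\hat f(s_t,\hat\pi)$, telescoping as in Xie and Jiang (2020) gives
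$$J(\pi')-\mathbb E\hat f(s_1,\hat\pi)\le\sum_xd^{\pi'}(x)e(x)$$
for every $\pi'$, with equality for $\pi'=\hat\pi$. Subtract this equality from the inequality for $\pi'=\pi^\star$, and apply (8) twice. ∎

## B Lower Bounds: Proofs

We hide a sign $\theta$ in a vector of 14 labels so that no single label reveals it. We then build an environment in which good routing requires learning $\theta$, and each episode shows at most one label. Finally, we bound what a seed reveals about the other labels.

For a uniform sign $\theta$ and an observation $X$ with conditional laws $P_\pm$, the inequality $\mathrm{KL}\le\chi^2$ gives
$$I(\theta;X)\le\sum_z\frac{(P_+(z)-P_-(z))^2}{P_+(z)+P_-(z)}.\tag{9}$$
By Pinsker's inequality, any guess of $\theta$ from $X$ errs with probability at least $\frac12-\sqrt{I(\theta;X)/2}$.

### B.1 Label distributions

Fix $\rho\in\{1,\frac12,\frac14,\dots\}$ and $\alpha\le1/4$. The label set is
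$$\mathcal A=\{0,\pm1,\pm\tfrac12,\dots,\pm\tfrac\rho2\},\qquad A=|\mathcal A|=2\log_2(1/\rho)+5.$$
Let $z=2^{i-1}\rho$ with probability $2^{-i}$ for $1\le i\le\log_2(1/\rho)$, and let $z=0$ otherwise. Let $z_1,z_2,z_3$ be independent and uniform on $\mathcal A$. Define three laws on $\mathcal A^7$ by applying a uniformly random permutation to the following vectors:

- $N_0$: the zero vector with probability $\frac12$, and $(z,z,z,z,-2z,-2z,0)$ otherwise;
- $N_1$: $(\rho,2z,-2z,0,0,0,0)$;
- $N_*$: $(z_1,z_2,z_3,-z_1,-z_2,-z_3,\rho/2)$.

Their coordinate sums are $0$, $\rho$ and $\rho/2$. Define two laws for $\lambda\in\mathcal A^{14}$:
$$\begin{aligned}P_+&=\alpha(N_1\otimes N_0+N_0\otimes N_1)+(1-2\alpha)N_*\otimes N_*,\\ P_-&=\alpha(N_0\otimes N_0+N_1\otimes N_1)+(1-2\alpha)N_*\otimes N_*.\end{aligned}$$
We call the coordinates *slots*, and write $P_{\theta,S}$ for the marginal on $S\subseteq[14]$.

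**Lemma B.1.** *Let $b_0=b_1=0$, $b_2=\rho^4$, $b_3=\rho^2$, and $b_t=1$ for $t\ge4$. Let $c_1=(7!)^{-2}$.*

*(i) Under $P_\theta$, almost surely $\sum_{j\le7}\lambda_j+\theta\sum_{j>7}\lambda_j=\rho(1+\theta)/2$.*

*(ii) Under $P_\theta$, the last seven labels are all zero with probability at least $\alpha/2$.*

*(iii) For every $S$, $\|P_{+,S}-P_{-,S}\|_2^2\le4\alpha^2b_{|S|}$.*

*(iv) If $|S|\le3$, then $P_{+,S}+P_{-,S}\ge c_1A^{-|S|}$ pointwise.*

*Proof.* Parts (i) and (ii) follow from the definitions.

For (iii), note that $P_+-P_-=-\alpha(N_1-N_0)^{\otimes2}$. Under both $N_0$ and $N_1$, the expected number of entries equal to $2^i\rho$ is $2^{-i}$ for $0\le i<\log_2(1/\rho)$. The expected number equal to $-2^i\rho$ is $2^{-i}$ for $1\le i\le\log_2(1/\rho)$. The expected counts differ only at the labels $1$ and $0$, each by $\rho$.

The marginal of $N_1-N_0$ therefore has squared norm $0$ on the empty set, $2(\rho/7)^2$ on one slot, and at most $2$ on any set. Multiplying the two factors gives (iii).

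For (iv), use $P_++P_-\ge N_*\otimes N_*$. In each half, with probability at least $1/7!$, the permutation puts distinct variables among $z_1,z_2,z_3$ in the slots of $S$. ∎

### B.2 From labels to routing

An *encoding* is a randomized rule, not depending on $\theta$, that turns $\lambda$ into a turn on which both models behave alike. For every outcome of the rule, the turn shows a blank with probability $1/8$, and shows each pair $(j,\lambda_j)$ with probability $1/16$. An encoding may also print side information as feedback just before the turn.

Let $\Omega$ be everything that the log records about the turn, including this side information, when $\theta$ is a uniform sign and $\lambda\sim P_\theta$.

Given $C\ge128$, set
$$R=\lfloor\log_2C\rfloor-2,\qquad\alpha=2\Big(\frac12+\frac1{2R}\Big)^R.$$
Then $R\ge5$, $\alpha\le1/4$ and $16/C\le\alpha\le44/C$.

**Lemma B.2.** *Let $T\ge2R^2\log(16n(R+1))$ be a multiple of $2R$. If $nI(\theta;\Omega)\le d/8$, then every learner has expected regret greater than $\rho/256$ on some instance with at most $(R+1)T+2$ turns. The instance is $(C,d)$-regular if the encoding uses one token and deterministic feedback.*

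*Proof.* Let $P_\theta^0$ be $P_\theta$ conditioned on the last seven labels being zero. By Lemma B.1(ii), there is a law $P^1_\theta$ such that
$$P_\theta=\tfrac\alpha2P_\theta^0+(1-\tfrac\alpha2)P_\theta^1.$$

*Construction.* Draw independent uniform signs $\theta_1,\dots,\theta_d$. A task is a uniform pair consisting of a group $g\in[d]$ and an identifier in $[16n^2]$. Independently for each task, draw the following hidden data and fix them as part of the instance:

- a uniform pad $\omega\in\{0,1\}^{RT}$;
- a uniform *pivot* turn in each of $R$ blocks of $T$ turns;
- vectors $\lambda^0\sim P^0_{\theta_g}$ and $\lambda^1\sim P^1_{\theta_g}$, with an encoding of each.

Name the two models, and two of the tokens, $0$ and $1$. Let $T_0=T(\frac12-\frac1{2R})$. An episode has up to four phases and a single terminal reward.

1. **Decision.** The response is the model's name. Response $1$ ends the episode with reward $\rho/32$.
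2. **Blocks.** At turn $t$ of the blocks, the response is $\omega_t\oplus e_t$. We set $e_t=m_t$ at the pivot, and also at later turns of the block if $e=1$ at its pivot. Otherwise $e_t=0$. A block is *flagged* if its sum of $e_t$ lies in $[1,T_0]$. Past values of $e_t$ are determined by the task and transcript, so these are valid response laws.
3. **Label.** Play the encoding of $\lambda=\lambda^1$ if some block is flagged, and of $\lambda=\lambda^0$ otherwise. A blank or a zero label ends the episode with reward $0$. A slot $j\le7$ ends it with reward $\lambda_j$.
4. **Lock.** In the remaining case there are $T$ more turns, on which the response is the model's name. The reward is $\theta_g\lambda_j$ if all these responses are $0$, and $-1$ otherwise.

*Realizability.* Let $\Pi$ consist of the $2^d$ routers that choose the first model as a function of $g$ and use model $0$ afterwards. Model $0$ is optimal in the lock. By Lemma B.1(i), the value throughout the blocks and at the start of the label turn is $\rho(1+\theta_g)/32$, whatever the flags and hidden data.

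All $\pi\in\Pi$ thus share one value function, which is determined by $(\theta_1,\dots,\theta_d)$ and the visible call and response. Let $\mathcal F$ consist of these $2^d$ functions. The class $\Pi$ contains an optimal router, and a wrong first decision costs at least $\rho/32$.

*Coverage.* A router in $\Pi$ has $e_t=0$ throughout the blocks. It uses $\lambda^0$ and never enters the lock. Given the task, the logger reaches any one of its calls by matching it at the first turn, at the earlier pivots and at the current turn. Hence $C_\pi\le2^{R+2}\le C$.

*Information.* Draw all tasks and all of the logger's choices in advance. Call them *good* if the tasks are distinct, every block has at least $T_0$ calls to model $1$, and no episode's $T$ lock choices are all $0$. By Hoeffding's inequality, this fails with probability at most
$$\tfrac1{16}+n(R+1)e^{-T/(2R^2)}\le\tfrac18.$$

Condition on good tasks and choices. A block is flagged exactly when its pivot is one of its last $T_0$ calls to model $1$. No block is flagged with probability $(1-T_0/T)^R=\alpha/2$, so the vector used has law exactly $P_{\theta_g}$.

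The pad makes the block responses uniform and independent of that vector and its encoding. Outside the label turn, all token laws are point masses, so their seeds and listed probabilities add nothing. Every lock pays $-1$. The information in the log about $\theta_g$ is therefore at most $n_gI(\theta;\Omega)$, where $n_g$ counts the episodes in group $g$.

The learned router's first decision on a uniform task of group $g$ is a guess of $\theta_g$. Since $\mathbb En_g=n/d$, it errs with probability at least
$$\frac7{16}-\sqrt{\frac{nI(\theta;\Omega)}{2d}}\ge\frac3{16}.$$
The expected regret, averaged over instances, is at least $3\rho/512>\rho/256$. ∎

### B.3 Proof of Theorem 5.1

Choose the power of two $\rho\in[256\varepsilon,512\varepsilon)$. For each part we give a one-token encoding and a number $\eta=O(\log^{30}(3\kappa)/\kappa)$ such that
$$I(\theta;\Omega)\lesssim A^{14}\big(\alpha^2\rho^4\eta+\alpha^2\rho^2\eta^2+\eta^3\big).\tag{10}$$

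This suffices. For large $c$, the hypothesis on $\kappa$ gives $A=O(\log\kappa)$ and $\eta\le\alpha\rho^2$. The first term of (10) then dominates, so
$$I(\theta;\Omega)\le\frac{\varepsilon^4\log^c(3\kappa)}{8\kappa C^2}.$$
Lemma B.2 applies. Since $n\le\kappa^3d$, it needs only $O(\log^3(C)\log(\kappa d))$ turns.

#### Part (a): Gumbel-max with $k$ probabilities

*Encoding.* Let $w=1/(16(k+1))$ and $G=\lfloor(\kappa-1)/(14A)\rfloor$. The first $k+1$ tokens are blanks of probability $2w$ each. Each slot owns $k+1$ *cells* of consecutive tokens, and each cell contains $G$ tokens of every label. This layout is public and uses at most $V$ tokens.

In each cell of slot $j$, independently choose a uniform token of label $\lambda_j$ and give it probability $w$. All other tokens have probability zero. The top $k$ tokens are always the same blanks.

*Decomposition.* Let $j_0$ be the sampled slot, or "blank". By Lemma A.1(i), the pair $(j_0,\tau)$ is independent of $\theta$, $\lambda$ and the chosen tokens. Condition on it.

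Let $\Omega_j$ consist of the seeds of slot $j$, together with the sampled token if $j=j_0$. Given $\lambda$, the $\Omega_j$ are independent, and the law of $\Omega_j$ depends only on $\lambda_j$. The rest of $\Omega$ is independent of these variables and of $(\theta,\lambda)$.

*Contraction.* For $j\ne j_0$, the seeds of one cell have density
$$\frac1G\sum_{u\text{ of label }\lambda_j}e^{w\tau}\mathbf 1\{E_u>w\tau\}$$
relative to independent exponentials. The $\chi^2$-divergence from that reference law is $(e^{w\tau}-1)/G$.

The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $\chi^2$ and is subadditive on products. By the triangle inequality, the laws of $\Omega_j$ under any two labels have squared Hellinger distance at most
$$4(k+1)(e^{w\tau}-1)/G\le4e^{\tau/16}/G.$$

We use the following result of Ordentlich and Polyanskiy (2022, Eq. (2)). If any two conditional laws of a channel $X\to X'$ with finite input have squared Hellinger distance at most $\eta'$, then $I(\theta;X')\le\eta'I(\theta;X)$ for every Markov chain $\theta\to X\to X'$.

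Put $\eta_\tau=\min\{1,4e^{\tau/16}/G\}$. Let $Z$ be any collection of labels and observations from the other slots. Applying the result conditionally on $Z$ gives
$$I(\theta;\Omega_j,Z)\le(1-\eta_\tau)I(\theta;Z)+\eta_\tau I(\theta;\lambda_j,Z).$$
Replace $\Omega_{j_0}$ by $\lambda_{j_0}$ and apply this inequality one slot at a time, as in Polyanskiy and Wu (2017). We obtain
$$I(\theta;\Omega)\le\mathbb E_S\,I(\theta;\lambda_S).$$
Here $S$ contains $j_0$, if it is a slot, and given $\tau$ it contains each other slot independently with probability $\eta_\tau$.

*Conclusion.* Let $\eta=1/G$. Since $\mathbb Ee^{3\tau/16}<\infty$, we have $\Pr(|S|\ge t)\lesssim\eta^{t-1}$ for $t=2,3,4$. For $|S|\le3$, inequality (9) and Lemma B.1 give $I(\theta;\lambda_S)\lesssim A^3\alpha^2b_{|S|}$. For larger $S$, use $I\le\log2$. This proves (10).

#### Part (b): an arbitrary sampler

The output of a general sampler may depend jointly on all slots, so the decomposition above fails. We instead randomize the labeling of tokens, which the sampler does not see.

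*Encoding.* There is one blank of probability $1/8$, and each slot owns $G=\lfloor(V-1)/14\rfloor$ tokens. Independently in each slot $j$, choose a uniform token $U_j$ and give it probability $1/16$. A table $a$ labels the tokens, with $a(U_j)=\lambda_j$ and all other labels independent and uniform on $\mathcal A$. The table is printed before the turn, so $\Omega=(a,\xi,v)$.

*A partition.* The next-token law depends only on $U\in[G]^{14}$. Fix $\xi$. Almost surely, the output lies in the support for every $U$. Partition $[G]^{14}$ by this output. This gives at most $14G$ sets in which one slot is *fixed* to the output token, and at most one set, for the blank, with no fixed slot. Put
$$\nu=\frac{c_1^2}{336A^{28}\log G},\qquad D=1+\frac{14\log G}{\nu},\qquad\eta=\frac DG.$$
The hypothesis on $\kappa$ ensures $\eta\le1$.

Refine each set by a variant of the density-restoring partition of Göös et al. (2017). While some unfixed slot $j$ and token $u$ satisfy $U_j=u$ on more than a $\nu$ fraction of the current set, remove that part, declare $j$ fixed in it, and refine it recursively. Each nonempty remainder is a *piece* $B$, with a set $S(B)$ of fixed slots.

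Each removal shrinks the current set by a factor of $1-\nu$ or more, so a set undergoes at most $D$ removals. There are thus at most $15GD^{j-1}$ pieces with $j$ fixed slots, each of probability at most $G^{-j}$. Summing over $j$ gives, for every nonempty $S$,
$$\Pr(|S(B)|\ge4)\lesssim\eta^3,\qquad\sum_BG^{-|S(B)\cup S|}\lesssim\eta^{|S|-1}.\tag{11}$$

The piece containing $U$ determines $v$ and is independent of $(\theta,\lambda)$. It therefore suffices to bound $\sum_B\Pr(B)\,I(\theta;a\mid U\in B)$ uniformly in $\xi$. By (11), pieces with four or more fixed slots contribute $O(\eta^3)$.

*Densities.* For a function $\varphi$ on $\mathcal A^{14}$, define
$$\Phi_B[\varphi](a)=\frac1{|B|}\sum_{U\in B}\varphi\big(a(U_1),\dots,a(U_{14})\big).$$
Let $\mathbb E_0$ denote expectation over a table of independent uniform labels. Given $\theta$ and $U\in B$, the table has density $\Phi_B[A^{14}P_\theta]$ relative to this law. With $\psi=A^{14}(P_+-P_-)$ and $\varphi=A^{14}(P_++P_-)$, inequality (9) gives
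$$I(\theta;a\mid U\in B)\le\mathbb E_0\frac{\Phi_B[\psi]^2}{\Phi_B[\varphi]}.$$
The ratio is at most $2A^{14}$.

*The denominator.* Suppose $|S(B)|\le3$, and condition on the labels of the fixed tokens. By Lemma B.1(iv), the conditional mean of $\Phi_B[\varphi]$ is at least $c_1$.

Changing the label of token $u$ in an unfixed slot $j$ changes $\Phi_B[\varphi]$ by at most $2A^{14}\Pr(U_j=u\mid U\in B)$. Each such probability is at most $\nu$, so the squares of these bounds sum to at most $56A^{28}\nu$. McDiarmid's inequality gives
$$\Pr\nolimits_0\big(\Phi_B[\varphi]<c_1/2\big)\le\exp\Big(-\frac{c_1^2}{112A^{28}\nu}\Big)=G^{-3}.$$
Consequently,
$$I(\theta;a\mid U\in B)\le\frac2{c_1}\,\mathbb E_0\Phi_B[\psi]^2+2A^{14}\eta^3.\tag{12}$$

*The numerator.* Let $\psi=\sum_S\psi^S$ be the Efron–Stein orthogonal decomposition under uniform labels. The norm of $\psi^S$ is at most that of the conditional mean of $\psi$ given the labels in $S$. Lemma B.1(iii) therefore gives
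$$\|\psi^S\|^2\le A^{|S|}\|P_{+,S}-P_{-,S}\|_2^2\le4A^{14}\alpha^2b_{|S|}.$$

Let $U,U'$ be independent and uniform on $B$. Under $\mathbb E_0$, their labels agree in the slots where $U_j=U_j'$ and are independent elsewhere. Hence
$$\mathbb E_0\Phi_B[\psi]^2=\sum_S\|\psi^S\|^2\Pr(U_S=U'_S).$$
The points of $B$ with prescribed coordinates on $S$ form at most a $G^{-|S(B)\cup S|}$ fraction of $[G]^{14}$. Thus $\Pr(B)\Pr(U_S=U_S')\le G^{-|S(B)\cup S|}$. By (11),
$$\sum_B\Pr(B)\,\mathbb E_0\Phi_B[\psi]^2\lesssim A^{14}\alpha^2\sum_{t=2}^{14}b_t\eta^{t-1}.$$
Together with (12), this proves (10). ∎

### B.4 Proof of Theorem 5.2

Take $C=128$, $d=1$ and $\rho=1$, so that $R=A=5$. Let $T=10\lfloor(H-2)/60\rfloor$. Then $6T+2\le H$, and the bound on $n$ gives
$$T\ge(H-62)/6\ge50\log(96n).$$
For each part we give an encoding in which $\Omega$ depends on $(\theta,\lambda)$ only through the label of at most one independently chosen slot. Lemma B.1(iii) then gives $I(\theta;\Omega)=0$, and Lemma B.2 proves the regret bound.

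*(i)* Use the encoding from part (a) above, which is possible because $\kappa\ge71$. Each cell consists of consecutive tokens and has total mass $w$. An inverse-CDF seed therefore determines the sampled cell, or blank, independently of $\lambda$. The sampled token reveals only that cell's chosen token, and the listed probabilities add nothing. A log without seeds is a function of this log, and its law does not depend on the sampler.

*(ii)* The first token is uniform on 14 slot names and two blanks. The second token is deterministic and gives the slot's label, or another blank. The two logged token laws are a fixed uniform law and a point mass on an observed token, so they and their seeds add nothing. The critics of Lemma B.2 are correct on empty and complete responses. We set them to zero on the intermediate prefix.

*(iii)* The response is a fixed token, and the feedback draws and displays the blank or the pair $(j,\lambda_j)$. The value after the response is still $\rho(1+\theta)/32$, so realizability holds on all prefixes.

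The coverage argument of Lemma B.2 applies unchanged in all three cases. ∎
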